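# Conformal Prediction with Repeated Partial Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor calibrated on partial labels can guarantee coverage of the true label only by covering every candidate, which often takes nearly the whole label space. We show that this obstacle can be removed when each instance receives a few candidate sets from independently drawn annotators. For any number $r$ of such sets, we construct a procedure that covers the true label in finite samples under every annotation mechanism. For every distribution, its expected size converges to the smallest that a valid procedure can have. We then determine when this limit equals the optimal size with precise labels. With $K$ classes and at most $m\ge2$ candidates per set, it does so for all unambiguous instance-dependent mechanisms if and only if $r\ge\min\{K,m+1\}$. Two annotations suffice for generic mechanisms and for random contamination.

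## 1 Introduction

Conformal prediction (CP) turns a classifier into a set-valued predictor with a distribution-free coverage guarantee (Vovk et al., 2005). Javanmardi et al. (2023) extended it to partial label learning (PLL), where each instance comes with a set of candidates containing its true label. Their pessimistic rule, which calibrates on the least conforming candidate, is always valid. On their randomly contaminated benchmarks, however, it returns more than nine of the ten classes on average. Their rules with small sets reach a coverage of only about $0.65$ on one real dataset, against a target of $0.9$. They leave open how to obtain validity and efficiency together.

With one candidate set per instance, this cannot be done in general: a valid procedure must protect every candidate (Cauchois et al., 2024). A model of the annotation mechanism restores efficiency, but validity then depends on that model.

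We instead let each instance be annotated $r$ times by independently drawn annotators, and we require validity under every mechanism. Our main results are the following.

- For every $r$, a single valid procedure attains, asymptotically and for every distribution, the smallest expected size compatible with validity (Theorem 3).
- Suppose that the mechanism is an unknown function of the instance and its label, that no false label is always a candidate, and that candidate sets contain at most $m$ of the $K$ labels. Then $\min\{K,m+1\}$ annotations make this size equal to the optimum with precise labels. With fewer, a factor arbitrarily close to two can be unavoidable (Theorem 5).
- Two annotations suffice for generic mechanisms, for random contamination and for interval-valued ordinal labels (Theorem 4). The calibration is explicit and works with any nonconformity score (Theorem 2).

These results do not come from recovering the labels. The intersection of the $r$ candidate sets may contain false labels with probability arbitrarily close to one. We use the repetitions to estimate polynomials in the annotation probabilities that bound the coverage under every mechanism and are tight at the actual one.

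## 2 Background

### 2.1 Partial Label Learning

Let $\mathcal X$ be an instance space with a countably generated $\sigma$-field, such as $\mathbb R^d$. Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $\mathcal S$ be the family of its nonempty subsets. A *profile* $M$ is a probability vector on $\mathcal S$, which describes how a random annotator responds to a particular item. Write
$$\nu_y(M)=\sum_{S\ni y}M(S),\qquad \Omega=\{(y,M):\nu_y(M)=1\}.$$
A *distribution* $P$ is an arbitrary law of $(X,Y,M)$ on $\mathcal X\times\Omega$. Given $(X,Y,M)$, the candidate sets $\mathbf S=(S^1,\dots,S^r)$ are drawn independently from $M$. The learner observes i.i.d. copies of $(X,\mathbf S)$.

The condition $(Y,M)\in\Omega$ is the usual superset assumption. The profile may depend on properties of the item that $X$ does not record. Conditional independence can therefore be enforced by design, by sampling annotators with replacement from a pool.

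For statements about efficiency, we call $P$ *regular* if

- **(R1)** $M=M_{X,Y}$ is a measurable function of $(X,Y)$, and
- **(R2)** $\nu_j(M_{x,y})<1$ for all $x$ and all $j\ne y$.

Condition (R2) is the small ambiguity degree condition of Cour et al. (2011) and Liu and Dietterich (2014), without a uniform bound. Validity will never depend on regularity.

Repeated labels are known to help identification. Vandermeulen and Scott (2019) show that $2K-1$ draws per item identify a mixture of $K$ components, and that two suffice for jointly irreducible components. Nguyen et al. (2023) obtain the count $2K-1$ for noisy labels, and Liu et al. (2023) need three under a rank condition. Yu et al. (2022) prove generic identifiability for a parametric model of partial labelers. These works do not give coverage guarantees.

### 2.2 Conformal Prediction

Fix $\epsilon\in(0,1)$. A possibly randomized procedure $\hat C$ is *valid* if, under every distribution,
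$$\mathbb P\big(Y_{new}\in\hat C(X_{new})\big)\ge1-\epsilon .$$
No candidate set is observed for the test instance.

A fixed randomized predictor is described by its inclusion probabilities $c:\mathcal X\to[0,1]^K$. Its coverage is $\mathbb E\,c_Y(X)$ and its size is $\mathbb E|c|=\mathbb E\sum_y c_y(X)$. Let $[P]_r$ be the set of distributions under which $(X,\mathbf S)$ has the same law as under $P$, and define
$$
\begin{aligned}
V_*(P)&=\inf\{\mathbb E|c|:\ \mathbb E_P\,c_Y(X)\ge1-\epsilon\},\\
V_r(P)&=\inf\{\mathbb E|c|:\ \mathbb E_Q\,c_Y(X)\ge1-\epsilon\ \text{ for all }Q\in[P]_r\}.
\end{aligned}
$$
The first is the size achieved by an oracle that knows the law of $(X,Y)$ (Sadinle et al., 2019). For any procedure, the function $c_y(x)=\mathbb P(y\in\hat C(x))$ is the same under all $Q\in[P]_r$. Hence every valid procedure satisfies, at every sample size,
$$\mathbb E|\hat C(X_{new})|\ \ge\ V_r(P)\ \ge\ V_*(P).\tag{1}$$
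For $r=1$, the profile could be the point mass at the observed set $S$, and $Y$ any element of $S$. The constraint defining $V_1$ is thus $\mathbb E\min_{y\in S}c_y(X)\ge1-\epsilon$, which is the impossibility theorem of Cauchois et al. (2024).

Among related methods, Sesia et al. (2023) correct CP for label noise using a contamination model. Stutz et al. (2023) use several annotators to cover a label drawn from their aggregated opinions. Closest in spirit are Johnson et al. (2024), who use paired responses to circumvent an impossibility theorem for distribution-free inference on conditional probabilities. Their target is the law of the observed response, whereas ours is a label that is never observed.

## 3 Conformal Prediction with Repeated Partial Labels

Call a bounded measurable function $w:\mathcal X\times\mathcal S^r\to\mathbb R$ a *certificate* for the predictor $c$ if
$$\langle w(x,\cdot),M^{\otimes r}\rangle\le c_y(x)\qquad\text{for all }x\text{ and all }(y,M)\in\Omega,$$
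where the brackets denote expectation. Under every distribution, the observable quantity $w(X,\mathbf S)$ then has mean at most the coverage of $c$. Certificates are dual feasible points of a moment problem. Ji et al. (2023) use learned dual solutions in a similar way for partially identified causal effects.

We split the data into a training part and a calibration part $(X_t,\mathbf S_t)_{t=1}^n$. Suppose that training produces a measurable family of certified predictors $(c_\lambda,w_\lambda)$, $0<\lambda<1$, with $|w_\lambda|\le B$ and $B\ge1$. Extend it by the empty set with $w_\lambda=0$ for $\lambda\le0$, and by the full set with $w_\lambda=1$ for $\lambda\ge1$.

Certificates need not be monotone in $\lambda$, so the usual quantile argument does not apply. We use the recursion of adaptive conformal inference (Gibbs and Candès, 2021; Feldman et al., 2023). With $\eta=1/(2B\sqrt n)$, set
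$$\lambda_1=1+n^{-1/2},\qquad Z_t=w_{\lambda_t}(X_t,\mathbf S_t)-(1-\epsilon),\qquad \lambda_{t+1}=\lambda_t-\eta Z_t.\tag{2}$$
The procedure $\hat C$ draws $\tau$ uniformly from $\{1,\dots,n\}$ and predicts with $c_{\lambda_\tau}$.

**Theorem 1.** *The procedure $\hat C$ is valid. Moreover, for every calibration sample and every $q\in[0,1]$,*
$$0\le\frac1n\sum_{t=1}^nZ_t\le\frac{6B}{\sqrt n},\qquad \frac1n\sum_{t=1}^n(\lambda_t-q)Z_t\le\frac{5B}{\sqrt n}.\tag{3}$$

*Proof.* Since $|Z_t|\le2B$, each step has length at most $n^{-1/2}$. The sequence decreases when $\lambda_t\ge1$ and increases when $\lambda_t\le0$, so it stays in $[-n^{-1/2},\lambda_1]$. The first part of (3) follows from $\eta\sum_tZ_t=\lambda_1-\lambda_{n+1}\in[0,3]$. For the second part, sum the identity
$$2\eta(\lambda_t-q)Z_t=(\lambda_t-q)^2-(\lambda_{t+1}-q)^2+\eta^2Z_t^2$$
over $t$. The sum of the right-hand sides is at most $4+1$.

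Now condition on the training data. The value $\lambda_t$ is independent of the $t$-th calibration point and of the test point. By the certificate property, the expected coverage of $c_{\lambda_t}$ is at least $1-\epsilon+\mathbb EZ_t$. Average over $t$ and apply (3). ∎

We first apply this to a given nonconformity score $\alpha(x,y)$, which we may assume to take values in $(0,1)$ after an increasing transformation. Let
$$\mathcal T_\lambda(x)=\{y:\alpha(x,y)\le\lambda\},\qquad F(\lambda)=\mathbb P(\alpha(X,Y)\le\lambda).$$
One rule of Javanmardi et al. (2023) pools the scores of all candidates. We pool the scores of all labels, with signed weights.

Call measurable functions $\omega_y:\mathcal X\times\mathcal S^r\to\mathbb R$, $y\in\mathcal Y$, *lower weights* if
$$\langle\omega_y(x,\cdot),M^{\otimes r}\rangle\le\mathbf 1\{j=y\}\qquad\text{for all }x,y\text{ and all }(j,M)\in\Omega,\tag{4}$$
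and *upper weights* if the reverse inequalities hold. They are *exact* for $P$ if equality holds almost surely at $(x,j,M)=(X,Y,M)$. Bounded lower and upper weights certify $\mathcal T_\lambda$ through
$$w_\lambda=\sum_{y\in\mathcal T_\lambda(x)}\omega_y\qquad\text{and}\qquad w_\lambda=1-\sum_{y\notin\mathcal T_\lambda(x)}\omega_y,\tag{5}$$
respectively. Their *gap* is $\Delta=\big|\mathbb E\sum_y\omega_y(X,\mathbf S)-1\big|$. It vanishes for exact weights and can be estimated without any true label.

**Theorem 2.** *Fix a score and bounded lower or upper weights. Run (2) with the certificates (5) and $B=1+\sup\sum_y|\omega_y|$. Then, under every distribution,*
$$1-\epsilon\le\mathbb P\big(Y_{new}\in\hat C(X_{new})\big)\le1-\epsilon+\Delta+\frac{6B}{\sqrt n}.$$
*If $q$ is a $(1-\epsilon)$-quantile of $F$, then also*
$$\mathbb E\big[\,|\lambda_\tau-q|\cdot|F(\lambda_\tau)-(1-\epsilon)|\,\big]\le\Delta+\frac{5B}{\sqrt n}.$$

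*Proof.* The differences $\mathbb E[\omega_y\mid X,Y,M]-\mathbf 1\{Y=y\}$ all have the same sign, and their absolute values have total mean $\Delta$. Hence $d(\lambda)=F(\lambda)-\mathbb Ew_\lambda$ lies in $[0,\Delta]$. It vanishes outside $(0,1)$. We have
$$F(\lambda_t)-(1-\epsilon)=\mathbb E[Z_t\mid\lambda_t]+d(\lambda_t).$$
Averaging this identity and using (3) gives the first claim. For the second, multiply by $\lambda_t-q$ before averaging. The left-hand side becomes nonnegative, and $(\lambda_t-q)d(\lambda_t)\le\Delta$. ∎

In particular, if the quantile is unique, $\Delta\to0$ and $B=o(\sqrt n)$, then $\lambda_\tau\to q$ in probability. This is the same limit as for inductive CP calibrated on the true labels.

To reach the lower bound (1), we learn the predictor together with its certificate. Let $\mathcal R$ be a finite class of certified predictors with $|w|\le B$, and put $\Lambda=K/\epsilon$. For $0<\lambda<1$, let $(c_\lambda,w_\lambda)$ be the first element of $\mathcal R$ that minimizes the average of $|c(X)|-\Lambda\lambda\,w(X,\mathbf S)$ over $n$ training points. The analysis is of drift-plus-penalty type (Neely, 2010).

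**Theorem 3.** *The resulting valid procedure satisfies, under every distribution,*
$$\mathbb E|\hat C(X_{new})|\le\min_{(c,w)\in\mathcal R}\Big\{\mathbb E|c|+\Lambda(1-\epsilon-\mathbb Ew)_+\Big\}+11\Lambda B\sqrt{\frac{\log(2|\mathcal R|)}{n}}.\tag{6}$$
*There are classes $\mathcal R_n$, not depending on $P$, for which*
$$\lim_{n\to\infty}\mathbb E|\hat C(X_{new})|=V_r(P)\qquad\text{for every }P.$$

*Proof.* Let $A\ge0$ be the minimum in (6). Write $\hat{\mathbb E}$ for training averages, and let
$$\xi=\max_{(c,w)\in\mathcal R}\Big\{\big|\hat{\mathbb E}|c|-\mathbb E|c|\big|+\Lambda\big|\hat{\mathbb E}w-\mathbb Ew\big|\Big\}.$$
Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\xi\le(K+2\Lambda B)\sqrt{\log(2|\mathcal R|)/(2n)}.$$

Given the training data, put $L(\lambda)=\mathbb E|c_\lambda|-\Lambda\lambda\,(\mathbb Ew_\lambda-(1-\epsilon))$. For $0<\lambda<1$, empirical minimization gives $L(\lambda)\le A+2\xi$. The same bound holds elsewhere, because $L(\lambda)=\Lambda\lambda(1-\epsilon)\le0$ for $\lambda\le0$ and $L(\lambda)=K(1-\lambda)\le0$ for $\lambda\ge1$. By (3) with $q=0$,
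$$\mathbb E|\hat C(X_{new})|=\frac1n\sum_t\mathbb E\big[L(\lambda_t)+\Lambda\lambda_tZ_t\big]\le A+2\,\mathbb E\xi+\frac{5\Lambda B}{\sqrt n}.$$
Since $K\le\Lambda B$, this implies (6).

For the second claim, take the sequence of certified predictors from Lemma A.1. Let $\mathcal R_n$ consist of the full set and those among the first $n$ members that satisfy $|w|\le B=n^{1/4}$. Every member eventually belongs to $\mathcal R_n$, and the last term of (6) tends to zero. The upper limit of the size is therefore at most $V_r(P)$, and (1) gives the reverse inequality. ∎

## 4 The Number of Annotations

By Theorem 3, the asymptotic price of partial labels is exactly $V_r(P)-V_*(P)$. We now determine when it vanishes, using the following implication:
$$\text{if exact lower or upper weights exist for }P,\text{ then }V_r(P)=V_*(P).\tag{7}$$
Indeed, for exact lower weights and $Q\in[P]_r$, almost every $x$ satisfies
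$$P(Y=y\mid x)=\mathbb E[\omega_y(x,\mathbf S)\mid X=x]\le Q(Y=y\mid x)\qquad\text{for all }y.$$
Both sides sum to one over $y$, so $(X,Y)$ has the same law under $P$ and $Q$. Upper weights reverse the inequality. Boundedness in $x$ is not needed here.

### 4.1 Two Annotations

**Theorem 4.** *Let $P$ be regular. Then $V_2(P)=V_*(P)$ if, at each $x$, one of the following holds:*

- *(a) $M_{x,y}(\{y\})>0$ for all $y$;*
- *(b) for each $y$, the rate $\nu_y(M_{x,j})=\rho_y(x)$ is the same for all $j\neq y$;*
- *(c) all candidate sets are intervals of $\{1,\dots,K\}$.*

*Proof.* Let $g_y(x,S)$ be any function that equals $1$ whenever $y\in S$, and put
$$\omega_y(x,\mathbf S)=g_y(x,S^1)\,g_y(x,S^2).\tag{8}$$
Its mean under a profile $M$ is $\langle g_y,M\rangle^2$. This is always nonnegative, and it equals $1$ if $y$ is the true label. So (8) defines upper weights. They are exact if
$$\langle g_y(x,\cdot),M_{x,j}\rangle=0\qquad\text{for all }j\ne y.\tag{9}$$
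By (7), it remains to solve (9). In case (b), take $g_y(x,S)=(\mathbf 1\{y\in S\}-\rho_y(x))/(1-\rho_y(x))$.

In the other cases, it suffices that the $K-1$ vectors $(M_{x,j}(S))_{S\not\ni y}$, $j\ne y$, are linearly independent. The minimum-norm solution is then a measurable choice. In case (a), the singleton $\{j\}$ has positive probability under $M_{x,j}$ only, which gives independence.

In case (c), let $j<y$. By (R2), $M_{x,j}$ gives positive probability to an interval $I_j$ that omits $j+1$ and hence ends at $j$. Thus $M_{x,l}(I_j)=0$ for $l>j$. For $j>y$, choose an interval $I_j$ starting at $j$ in the same way. No $I_j$ contains $y$, and the matrix $(M_{x,l}(I_j))_{l,j\ne y}$ is block diagonal, with triangular blocks and positive diagonal. ∎

At each $x$, condition (a) excludes only a Lebesgue-null set of mechanisms. It is an instance of joint irreducibility, so the identification behind this case is that of Vandermeulen and Scott (2019).

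If a solution $g_y$ is replaced by a bounded estimate $\hat g_y$ that still equals $1$ on sets containing $y$, validity is retained. The gap is then quadratic in the estimation error:
$$\Delta=\mathbb E\sum_{y\ne Y}\langle\hat g_y(X,\cdot)-g_y(X,\cdot),M\rangle^2.$$

The random contamination of Javanmardi et al. (2023) falls under (b), with $\rho=(\mathbb E|S|-1)/(K-1)$. Both the classifier and an estimate $\hat\rho<1$ can be obtained from singly annotated training data. Only calibration needs a second annotation, and it uses
$$\omega_y=\frac{(\mathbf 1\{y\in S^1\}-\hat\rho)(\mathbf 1\{y\in S^2\}-\hat\rho)}{(1-\hat\rho)^2},\qquad \Delta=(K-1)\frac{(\rho-\hat\rho)^2}{(1-\hat\rho)^2}.$$
The resulting sets are valid even if the contamination model is wrong. If it is right and $\hat\rho$ is root-$n$ consistent, their coverage is $1-\epsilon+O_{\mathbb P}(n^{-1/2})$.

For comparison, apply the pessimistic rule to $S^1\cap S^2$ with $K=10$, $\rho=0.7$ and $\epsilon=0.1$. Its output must contain the intersection with probability $0.9$, while each false label lies in the intersection with probability $0.49$. It therefore returns all ten labels with probability at least $1-0.1/0.49>0.79$, however good the classifier is.

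### 4.2 Arbitrary Regular Mechanisms

The number of annotations needed in the worst case does not grow as the ambiguity degree approaches one. For small candidate sets, it does not grow with the number of classes either.

**Theorem 5.** *Let $2\le m\le K$ and $N=\min\{K,m+1\}$. Consider the regular distributions whose candidate sets have at most $m$ elements.*

- *(i) If $r\ge N$, then $V_r(P)=V_*(P)$ for all of them.*
- *(ii) If $r<N$, then for every $\epsilon\in(0,1)$ and $s>0$ there are two of them, $P$ and $Q$, such that any procedure with coverage at least $1-\epsilon$ under both has expected size at least $(2-s)V_*(P)$ under $P$, at every sample size.*

*Proof.* (i) Fix $x$ and $y$. We first find $k\le N-1$ sets $A_1,\dots,A_k$ such that
$$A_1\cap\dots\cap A_k=\{y\},\qquad a_i:=M_{x,y}\{S:S\subseteq A_i\}>0.$$
By (R2), the $K-1$ sets $\mathcal Y\setminus\{j\}$, $j\ne y$, have these properties. Alternatively, take any $A_1$ with $M_{x,y}(A_1)>0$, together with the sets $\mathcal Y\setminus\{j\}$ for $j\in A_1\setminus\{y\}$. This uses at most $m$ sets. There are finitely many possible choices, so one can be made measurably in $x$.

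Using $k+1\le r$ annotations, define
$$\omega_y(x,\mathbf S)=\prod_{i=1}^k\frac{\mathbf 1\{S^i\subseteq A_i\}}{a_i}\cdot\Big(k+1-\sum_{i=1}^k\frac{\mathbf 1\{S^{k+1}\subseteq A_i\}}{a_i}\Big).$$
Let $(j,M)\in\Omega$ be arbitrary and put $u_i=M\{S:S\subseteq A_i\}/a_i\ge0$. By independence of the annotations,
$$\langle\omega_y(x,\cdot),M^{\otimes r}\rangle=u_1\cdots u_k\,(k+1-u_1-\dots-u_k).\tag{10}$$
If $j\ne y$, some $A_i$ omits $j$. Then $u_i=0$ and (10) vanishes. In every case (10) is at most one: either its last factor is negative, or it is a product of $k+1$ nonnegative numbers with arithmetic mean one. So (4) holds. For $M=M_{x,y}$, all factors equal one. The weights are therefore exact, and (7) applies.

(ii) For real numbers $t_1<\dots<t_L$, put $b_i=\prod_{l\ne i}|t_i-t_l|^{-1}$. Divided differences give
$$\sum_{i\text{ even}}b_if(t_i)=\sum_{i\text{ odd}}b_if(t_i)\qquad\text{for every polynomial }f\text{ of degree at most }L-2.\tag{11}$$
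Take $L=2N$, and let label $j\le N$ *own* the two points $t_{2j-1}$ and $t_{2j}$. Define
$$\varphi_j(t)=(t-t_{2j-1})(t-t_{2j}),\qquad D(t)=\sum_{j=1}^N\varphi_j(t)+\mathbf 1\{N=2\}.$$
The polynomial $\varphi_j$ vanishes at the points owned by $j$ and is positive at all other $t_i$.

Let the profile $M^i$ give probability $\varphi_j(t_i)/D(t_i)$ to the set $\{1,\dots,N\}\setminus\{j\}$. If $N=2$, it gives the remaining probability $1/D(t_i)$ to $\{1,2\}$. All these sets have at most $m$ elements. Under $M^i$, the owner of $t_i$ is always a candidate, and every other label is omitted with positive probability.

Each coordinate of $D(t_i)^{N-1}(M^i)^{\otimes(N-1)}$ is the value at $t_i$ of a fixed polynomial of degree at most $2N-2$. With $\pi_i=b_iD(t_i)^{N-1}$, identity (11) gives
$$\sum_{i\text{ even}}\pi_i\,(M^i)^{\otimes(N-1)}=\sum_{i\text{ odd}}\pi_i\,(M^i)^{\otimes(N-1)}.\tag{12}$$
In particular, the even and the odd $\pi_i$ have the same sum.

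Under $P$, draw an even $i$ with probability proportional to $\pi_i$, let $Y$ be the owner of $t_i$, and let $M=M^i$. Define $Q$ in the same way with odd $i$. In both cases, let $X$ be independent of $i$, with the same law. Each label $j\le N$ owns one point of each parity, so $P$ and $Q$ are regular (give the unused labels precise annotations). By (12) and marginalization, $Q\in[P]_r$ for every $r\le N-1$.

Finally, take $t_i=i$ for $i\ne3$ and let $t_3\downarrow2$. Then $b_2$ and $b_3$ tend to infinity, while the other $b_i$ stay bounded. All $D(t_i)$ stay bounded, and $D(t_2),D(t_3)\ge1$. Hence, for any $0<\zeta<\epsilon$, we can arrange $P(Y=1)\ge1-\zeta$ and $Q(Y=2)\ge1-\zeta$. This gives $V_*(P)\le(1-\epsilon)/(1-\zeta)$.

A procedure has the same inclusion probabilities under $P$ and $Q$. To cover under both, it must include each of the labels $1$ and $2$ with probability at least $1-\epsilon-\zeta$. Taking $\zeta$ small completes the proof. ∎

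For $k=1$, the inequality behind (10) is the one underlying the capture–recapture bound of Chao (1987). Any positive estimates of the $a_i$ still give lower weights, and the loss is again of second order. Indeed, if $e=\sum_i|u_i-1|\le1/2$, applying $\log(1+z)\ge z-z^2$ to each factor shows that (10) is at least $1-2e^2$.

### 4.3 Beyond Regular Mechanisms

Theorem 3 also applies when (R1) or (R2) fails, and we can describe its limit in both cases.

The instance-dependent contamination of Javanmardi et al. (2023) violates (R2), since it always adds the most plausible false label. Let $\operatorname{core}(M)=\{y:\nu_y(M)=1\}$. No number of annotations can tell which element of the core is true, but finitely many remove every other source of inefficiency.

**Theorem 6.** *Suppose that (R1) holds and candidate sets have at most $m$ elements. For every $r\ge2m+1$,*
$$V_r(P)=\inf\Big\{\mathbb E|c|:\ \mathbb E\min_{y\in\operatorname{core}(M)}c_y(X)\ge1-\epsilon\Big\}.$$

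*Proof.* Let $Q\in[P]_r$, and let $\mu$ and $\mu'$ be the laws of $M$ given $X=x$ under $P$ and $Q$. For almost every $x$, they agree on all polynomials of degree at most $2m+1$.

Fix $A\in\mathcal S$. The measure $M(A)\,\mu(dM)$ is supported on at most $m$ points, because $M_{x,y}(A)>0$ requires $y\in A$ and $|A|\le m$. Integrating the product of the squared distances to these points shows that $M(A)\,\mu'(dM)$ is supported on them too. Omitting one factor at a time shows that the masses agree. Summing over $A$ gives $\mu=\mu'$.

Thus $[P]_r$ consists exactly of the distributions with the same law of $(X,M)$ and with $Y\in\operatorname{core}(M)$. Minimizing the coverage over these gives the stated constraint. ∎

If (R1) fails, annotators are correlated through unrecorded properties of the item. For $0<\gamma<1$, let $\mathcal P_\gamma$ contain all distributions with $\nu_j(M)\le\gamma$ for all $j\ne Y$, almost surely. We use Chebyshev polynomials $T_r$ and moment matching, as Wu and Yang (2019) do for support estimation.

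**Theorem 7.** *With $\delta=2/(1+T_r(2/\gamma-1))$ and $\theta=1-(1-\delta)^{K-1}$,*
$$(K-1)\Big(1-\frac\epsilon\theta\Big)\ \le\ \sup_{P\in\mathcal P_\gamma}\big(V_r(P)-V_*(P)\big)\ \le\ K\,\frac{(K-1)\delta}{\epsilon}.$$

*Proof.* The polynomial $f(t)=\frac\delta2\big(1+T_r(2t/\gamma-1)\big)$ is nonnegative on $[0,1]$, is at most $\delta$ on $[0,\gamma]$, and has $f(1)=1$. Replace each power $t^i$ in $f$ by $\prod_{l\le i}\mathbf 1\{y\in S^l\}$. This gives upper weights $\omega_y$ with mean $f(\nu_y(M))$, whose gap on $\mathcal P_\gamma$ is at most $(K-1)\delta$.

Put $s=(K-1)\delta/\epsilon$. The upper bound is trivial unless $s<1$. If $c$ has coverage at least $1-\epsilon$ under $P$, then $c'_y=(1-s)c_y+s$ has coverage at least $1-\epsilon+(K-1)\delta$. Its certificate $1-\sum_y(1-c'_y)\omega_y$ therefore has mean at least $1-\epsilon$ under $P$, and hence under every $Q\in[P]_r$. This gives $V_r(P)\le\mathbb E|c|+Ks$.

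For the lower bound, take the $r+1$ points of $[0,\gamma]$ at which $f$ alternates between $0$ and $\delta$, the last being $\gamma$, and add the point $1$. Applied to these points, (11) yields probability measures $\mu_0$ and $\mu_1$ with equal moments up to order $r$. The first is supported on points of $[0,\gamma]$ where $f=\delta$, and the second on zeros of $f$ and on $1$. Integrating $f$ gives $\mu_1(\{1\})=\delta$.

Let each annotator include label $1$ always, and each label $j\ge2$ independently with probability $\nu_j$. Under $P$, the $\nu_j$ are i.i.d. from $\mu_0$ and $Y=1$. Under $Q$, they are i.i.d. from $\mu_1$, and $Y$ is uniform on $\{j\ge2:\nu_j=1\}$, or equal to $1$ if that set is empty. In both cases $X$ is independent of all this. Then $P\in\mathcal P_\gamma$ and $V_*(P)=1-\epsilon$, and the matching moments give $Q\in[P]_r$.

Coverage under $P$ requires $\mathbb Ec_1\ge1-\epsilon$. Since $Q(Y=j)=\theta/(K-1)$ for $j\ge2$, coverage under $Q$ requires $\sum_{j\ge2}\mathbb Ec_j\ge(K-1)(1-\epsilon/\theta)$. Adding the two proves the claim. ∎

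Here $\delta=\cosh^{-2}(r\kappa)$ with $\kappa=\operatorname{arcosh}(\gamma^{-1/2})$. For fixed $\gamma$ and $\epsilon$, there is thus a sharp transition at $r_0=(\log K)/(2\kappa)$. The worst-case excess size is at least $(1-\epsilon-o(1))K$ if $r-r_0\to-\infty$, and it is $o(K)$ if $r-r_0\to\infty$.

## 5 Conclusion

Repeated annotation makes distribution-free coverage of the true label compatible with the efficiency of precise labels. One procedure is valid under every mechanism and asymptotically optimal under every distribution. For regular mechanisms, it matches the precise-label oracle with two annotations generically, and exactly $\min\{K,m+1\}$ are needed in the worst case.

The results have limitations. The convergence in Theorem 3 is pointwise in $P$, and its universal classes are not computationally practical. The explicit weights are cheap to evaluate but can be large when the ambiguity degree is near one, and we have not tested them experimentally. We have also counted annotations per instance rather than in total. The best use of a fixed annotation budget remains open, as does the smallest $r$ for which Theorem 6 holds.

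## References

- Aliprantis, C. D. and Border, K. C. (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.
- Cauchois, M., Gupta, S., Ali, A. and Duchi, J. (2024). Predictive inference with weak supervision. *JMLR* 25. arXiv:2201.08315.
- Chao, A. (1987). Estimating the population size for capture–recapture data with unequal catchability. *Biometrics* 43.
- Cour, T., Sapp, B. and Taskar, B. (2011). Learning from partial labels. *JMLR* 12.
- Feldman, S., Ringel, L., Bates, S. and Romano, Y. (2023). Achieving risk control in online learning settings. *TMLR*.
- Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Javanmardi, A., Sale, Y., Hofman, P. and Hüllermeier, E. (2023). Conformal prediction with partially labeled data. arXiv:2306.01191.
- Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
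- Johnson, D. D., Tarlow, D., Duvenaud, D. and Maddison, C. J. (2024). Experts don't cheat: learning what you don't know by predicting pairs. *ICML*.
- Liu, L.-P. and Dietterich, T. (2014). Learnability of the superset label learning problem. *ICML*.
- Liu, Y., Cheng, H. and Zhang, K. (2023). Identifiability of label noise transition matrix. *ICML*.
- Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.
- Nguyen, C., Do, T.-T. and Carneiro, G. (2023). Towards the identifiability in noisy label learning: a multinomial mixture modelling approach. arXiv:2301.01405.
- Sadinle, M., Lei, J. and Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *JASA* 114.
- Sesia, M., Wang, Y. X. R. and Tong, X. (2023). Adaptive conformal classification with noisy labels. arXiv:2309.05092.
- Stutz, D., Roy, A. G., Matejovicova, T., Strachan, P., Cemgil, A. T. and Doucet, A. (2023). Conformal prediction under ambiguous ground truth. arXiv:2307.09302.
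- Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.
- Yu, P., Ding, T. and Bach, S. H. (2022). Learning from multiple noisy partial labelers. *AISTATS*.

## Appendix A.

**Lemma A.1.** *There is a sequence $(c^i,w^i)_{i\ge1}$ of certified predictors such that, for every $P$,*
$$\inf_i\Big\{\mathbb E|c^i|+\Lambda(1-\epsilon-\mathbb Ew^i)_+\Big\}\le V_r(P).$$

*Proof.* For an integer $B\ge1$, define the compact set
$$\mathcal K_B=\big\{(u,v)\in[0,1]^K\times[-B,B]^{\mathcal S^r}:\ \langle v,M^{\otimes r}\rangle\le u_y\ \text{ for all }(y,M)\in\Omega\big\}.$$
Certified predictors are exactly the measurable maps from $\mathcal X$ into some $\mathcal K_B$.

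Choose a countable dense subset of each $\mathcal K_B$, and a countable algebra generating the $\sigma$-field of $\mathcal X$. Enumerate all maps that take finitely many values in one of these dense sets and have their level sets in the algebra. For any $P$, every certified predictor is an $L^1(P_X)$-limit of such maps, and both $\mathbb E|c|$ and $\mathbb Ew$ pass to the limit. It therefore suffices to show that every $c$ feasible for $V_r(P)$ has certificates $w_B$ with $\lim_B\mathbb Ew_B\ge1-\epsilon$.

For a probability vector $J$ on $\mathcal S^r$, let $\Pi(J)$ be the set of probability measures $\pi$ on $\Omega$ with $\int M^{\otimes r}d\pi=J$. Define
$$G(u,J)=\min_{\pi\in\Pi(J)}\int u_y\,d\pi(y,M),\qquad G_B(u,J)=\max_{v:\,(u,v)\in\mathcal K_B}\langle v,J\rangle,$$
with $G=\infty$ if $\Pi(J)$ is empty. The probability measures on the compact set $\Omega$ form a convex and weakly compact set. Hence $G(u,\cdot)$ is convex and lower semicontinuous, and so it is the supremum of its affine minorants.

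On the simplex, every affine function has the form $\langle v,\cdot\rangle$. Such a function is a minorant if and only if $\langle v,M^{\otimes r}\rangle\le u_y$ on $\Omega$: necessity follows by taking point masses for $\pi$, and sufficiency by integration. Since $v=0$ is feasible, we obtain $0\le G_B\uparrow G$ as $B\to\infty$.

Let $J(x)$ be the conditional law of $\mathbf S$ given $X=x$. The set $\Pi(J(x))$ is nonempty, since it contains the conditional law of $(Y,M)$. We use the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19): a Carathéodory function has a measurable optimizer over any measurable correspondence with nonempty compact values in a separable metric space. Both constraint sets above have closed graphs in compact spaces, so the theorem applies. It provides measurable $\pi_x$ and $w_B(x,\cdot)$ attaining $G(c(x),J(x))$ and $G_B(c(x),J(x))$.

The distribution $Q$ with marginal $P_X$ and conditional laws $\pi_x$ belongs to $[P]_r$. By monotone convergence and the feasibility of $c$,
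$$\lim_{B\to\infty}\mathbb Ew_B(X,\mathbf S)=\mathbb E\,G(c(X),J(X))=\mathbb E_Q\,c_Y(X)\ge1-\epsilon.\qquad∎$$
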